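\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Learning, leakage, and transport:\\
The fundamental limits of\\ meta-universal classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of a \textit{normalised maximum likelihood} (NML) classifier is controlled by an approximation term plus the \textit{maximal leakage} of a data-dependent sub-model. Here we determine how small this bound can be made. For every regular $d$-parameter model, its optimal expected value after $n$ samples is asymptotically $T/\sqrt n$, where $T$ is the value of an \textit{optimal transport} problem between the scores of the model and a Gaussian. A weighted NML rule attains this limit, while plug-in prediction can miss it by an arbitrarily large factor. The formula extends to almost all weights of an analytic neural network, and entropic transport gives the corresponding limit for R\'enyi divergences of order proportional to $\sqrt n$. We also find the least leakage of a sub-model that contains the truth with prescribed confidence, and show that the optimal shape solves a Gaussian Minkowski problem. Finally, we characterise the models for which such a guarantee can be distribution-free.
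\end{abstract}

\section{Introduction}

A code that is nearly ideal on every label yields a nearly optimal classifier. Rosas, Mediano and Gastpar~\cite{rosas} built a learning method on this fact: the training set selects a sub-model, whose normalised maximum likelihood (NML) distribution~\cite{shtarkov,grunwald} predicts the label. The excess error is controlled by the \emph{redundancy}, the largest log-ratio between true and predicted label probabilities. This is in turn at most an approximation error plus the maximal leakage~\cite{issa} of the sub-model. Using balls around an estimator, they obtained a bound of order $n^{-1/2}$ for regular models and consistency for non-identifiable ones.

Their work raises three questions. How small can the bound be, and which sub-model achieves this? Is NML better than the plug-in rule, or only easier to analyse? And when can the guarantee hold uniformly over distributions, as PAC learning requires?

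Related research has mostly addressed the average logarithmic loss. It includes guarantees for conditional NML (cNML)~\cite{roos,fogel18,mourtada}, leave-one-out regret bounds~\cite{fogel25}, and minimax Kullback--Leibler rates~\cite{bilodeau,compton}. Bondaschi and Gastpar~\cite{bondaschi} proved regret--capacity theorems for batch prediction, including R\'enyi versions. In regular models the Kullback--Leibler risk is $d/(2n)$ to first order, for plug-in and Bayesian prediction alike~\cite{komaki}. To our knowledge, no corresponding efficiency theory exists for the redundancy of Ref.~\cite{rosas}.

This paper develops that theory. The optimal redundancy turns out to depend on the whole distribution of the score, through its maximal correlation with a Gaussian vector. Attaining it generally requires a correction to the plug-in rule as large as the estimation error itself (Theorem~\ref{th:red}), and the same formula governs analytic networks (Proposition~\ref{pr:net}). We then find the least leakage of a confidence sub-model, together with the optimal shape (Theorem~\ref{th:leak} and Proposition~\ref{pr:shape}). Lastly, we identify the only obstruction to distribution-free leakage guarantees (Theorem~\ref{th:free}).

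Several ingredients are borrowed. Our asymptotic arguments follow H\'ajek and Le Cam~\cite{vdv,ih}, and the transport dualities are standard~\cite{villani,genevay}. With two classes, leakage measures the width of a confidence band. Bohrer~\cite{bohrer} and Naiman~\cite{naiman} proved that particular bands in Gaussian linear regression minimise average width (see also~\cite{freyberger}), and these are the closest precedents of Proposition~\ref{pr:shape}. The obstruction in Theorem~\ref{th:free} is a version of the star number of Hanneke and Yang~\cite{hanneke}, whose real-valued form was used by Foster et al.~\cite{foster} to bound disagreement.

Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses their scope. Full proofs are in the Appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Scenario}

An observation $X\in\mathcal X$ has law $\mu$, and its label $Y$ takes one of $K<\infty$ values with conditional probability $f(y|x)$. We assume that $f$ belongs to a known model $\cP$. A \emph{learner} maps i.i.d.\ training pairs $Z^n$ to a conditional distribution $q(y|x,Z^n)$, and $h_q$ is the hypothesis that picks its most likely label. All procedures are taken to be measurable. The redundancy of $q$ is
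\begin{equation}
R(f,q|x)\coloneqq\max_y\ln\frac{f(y|x)}{q(y|x,z^n)} .
\end{equation}
Writing $\texttt{E}$ for misclassification probability, one has~\cite[Lemma~2]{rosas}
\begin{equation}\label{eq:class}
\texttt{E}(h_q;x,z^n)-\texttt{E}(h_{\text{MAP}};x)\le e^{R(f,q|x)}-1 .
\end{equation}
The redundancy is the case $\alpha=\infty$ of the R\'enyi divergence
$D_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_y p_y^\alpha q_y^{1-\alpha}$.

\subsection{Meta-universal codes and their leakage}

The NML distribution of a sub-model $\cA\subset\cP$ is proportional to $\sup_{p\in\cA}p(y|x)$. Its maximal leakage at $x$ is
\begin{equation}
\cL(\cA|x)\coloneqq\ln\sum_y\sup_{p\in\cA}p(y|x),
\end{equation}
and we set $\cL(\cA)\coloneqq\int\cL(\cA|x)\,d\mu(x)$. The main bound of Ref.~\cite{rosas} combines \eqref{eq:class} with $R\le\Delta+\cL(\cA|x)$, where $\Delta=\inf_{p\in\cA}R(f,p|x)$.

Sub-models can be softened by a \emph{luckiness function} $b:\cP\to[0,\infty]$~\cite[Ch.~11]{grunwald}, which may depend on $x$ and $z^n$. Let $q_b$ be proportional to $\sup_p e^{-b(p)}p(y|x)$, let $\cL_b$ be the logarithm of its normaliser, and put $\Delta_b=\inf_p\{R(f,p|x)+b(p)\}$. Ordinary sub-models correspond to $b\in\{0,\infty\}$.

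\begin{lemma}\label{le:luck}
One has $R(f,q_b|x)\le\Delta_b+\cL_b$. Conversely, for every positive $q$ there is a $b$ such that $\Delta_b+\cL_b\le R(f,q|x)$ for all $f\in\cP$.
\end{lemma}
\begin{proof}
The first claim follows from $f\le e^{R(f,p|x)}p$ and $p\le e^{b(p)+\cL_b}q_b$. For the second, take $b(p)=R(p,q|x)$. Then $e^{-b(p)}p\le q$ for all $p$, so $\cL_b\le0$, while $\Delta_b\le b(f)$.
\end{proof}

Optimising the bound $\Delta_b+\cL_b$ is therefore equivalent to minimising the redundancy over all learners.

\subsection{Regular models and optimal transport}

Let $\Theta\subset\R^d$ be compact and convex with non-empty interior. We call $\{p_\theta:\theta\in\Theta\}$ \emph{regular} if:
\begin{itemize}
\item $\ln p_\theta(y|x)$ and its first three derivatives in $\theta$ are bounded uniformly in $(\theta,x,y)$;
\item distinct parameters give distinct laws of $(X,Y)$;
\item the eigenvalues of the Fisher matrix $I(\theta)$, averaged over $X$, are at least some $\lambda>0$.
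\end{itemize}
Below, $B$ is any closed ball of positive radius in the interior of $\Theta$. The standardised score is
\begin{equation}
s_\theta(x,y)\coloneqq I(\theta)^{-1/2}\nabla_\theta\ln p_\theta(y|x).
\end{equation}
Under $p_\theta$, the vector $S=s_\theta(X,Y)$ has identity covariance, and mean zero given $X$.

Let $G$ have the standard Gaussian law $\gamma$ on $\R^d$, and let $\varphi,\Phi$ be the scalar Gaussian density and distribution function. For $\beta\in(0,\infty]$, define
\begin{equation}\label{eq:t}
t_\beta(\theta,x)\coloneqq\sup\Big\{\E\ip{G}{s_\theta(x,Y)}-\tfrac1\beta\,\mathsf I(G;Y)\Big\},
\end{equation}
where $\mathsf I$ is mutual information and the supremum runs over all couplings of $G$ with $Y\sim p_\theta(\cdot|x)$. This is an optimal transport problem for $\beta=\infty$, and its entropic regularisation otherwise. We put $T_\beta(\theta)\coloneqq\E\,t_\beta(\theta,X)$.

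\section{Optimal meta-universal learning}\label{sec:main}

\subsection{The least redundancy of a learner}

Fix orders $\alpha_n\in(1,\infty]$ with $\alpha_n/\sqrt n\to\beta\in(0,\infty]$, and consider the risk
\begin{equation}
r_n(q,\theta)\coloneqq\E_\theta\, D_{\alpha_n}\big(p_\theta(\cdot|X)\,\|\,q(\cdot|X,Z^n)\big),
\end{equation}
with $X$ independent of $Z^n$. The expected redundancy is the case $\alpha_n=\beta=\infty$.

\begin{theorem}\label{th:red}
For a regular model, the following hold.
\begin{itemize}
\item[(i)] Some learner satisfies $\sqrt n\,r_n(q,\theta)\to T_\beta(\theta)$ uniformly on $B$. It depends on $\mu$ only through $\lambda$.
\item[(ii)] Every learner, even one that knows $\mu$, satisfies
\[
\liminf_{n\to\infty}\ \sqrt n\,\sup_{\theta\in B}r_n(q,\theta)\ge\max_{\theta\in B}T_\beta(\theta),
\]
and $\limsup_n\sqrt n\,r_n(q,\theta)\ge T_\beta(\theta)$ for almost every $\theta$.
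\end{itemize}
\end{theorem}
\begin{proof}
One tilts the maximum likelihood estimator (MLE) $\hat\theta$, using
\begin{equation}\label{eq:tilt}
q(y|x,z^n)\propto p_{\hat\theta}(y|x)\,e^{a_y(x)/\sqrt n}.
\end{equation}
Minimising the limiting risk over $a$ is the dual of \eqref{eq:t}. The converse shows that, under a nearly Gaussian posterior, every learner faces this same problem. The full proof is in Appendix~\ref{ap:red}.
\end{proof}

To see why a coupling appears, imagine that each parameter stakes its posterior weight on the label that $q$ underestimates the most. At the optimum, the stake on each label must equal its predicted probability. This is the pari-mutuel equilibrium of Eisenberg and Gale~\cite{eg}, and the marginal constraint in \eqref{eq:t} is its large-sample form.

\begin{corollary}\label{co:bin}
One has $T_\infty\le\min\{d,\sqrt{2d\,H(Y|X)}\}$. For labels in $\{0,1\}$, put $p=p_\theta(1|x)$ and $\sigma=\|s_\theta(x,1)-s_\theta(x,0)\|$. Then
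\begin{equation}
t_\infty(\theta,x)=\sigma\,\varphi\big(\Phi^{-1}(p)\big),
\end{equation}
and the optimal tilt adds $\sigma\,\Phi^{-1}(1-p)/\sqrt n$ to the estimated log-odds. The corresponding constant for the plug-in rule is $\sigma/\sqrt{2\pi}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:bin}.
\end{proof}

Here $\sigma/\sqrt n$ is the asymptotic standard error of the log-odds. The plug-in rule loses a factor $\exp\{\Phi^{-1}(p)^2/2\}$, which is unbounded. At $p=0.01$ the factor is about $15$, which corresponds to over $200$ times more data. Any learner whose log-odds are within $o_P(n^{-1/2})$ of the plug-in ones, such as cNML, loses at least as much. Ref.~\cite[App.~E]{rosas} observed that its analysis does not carry over to the plug-in rule; Corollary~\ref{co:bin} and Lemma~\ref{le:luck} show that there is a real gap in redundancy.

\subsection{The least leakage of a confidence sub-model}

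The redundancy cannot be evaluated without knowing $f$. However, if $\cA=\cA(Z^n)$ contains $f$, then $\Delta=0$, and the observable quantity $e^{\cL(\cA|x)}-1$ certifies the excess error at all $x$ simultaneously.\footnote{Asking only that $\Delta=0$ for all $x$ gains nothing. In that case $f$ lies below the envelope $\sup_{p\in\cA}p$, and adding to $\cA$ all members of $\cP$ below this envelope leaves the leakage unchanged.} We now find the best certificate of this kind.

For $C\subset\R^d$, let $h_C(s)=\sup_{u\in C}\ip us$ and $w_\theta(C)=\E_\theta\,h_C(S)$. For $\delta\in(0,1)$, define
\begin{equation}\label{eq:V}
V_\delta(\theta)\coloneqq\min\big\{w_\theta(C):\gamma(C)\ge1-\delta\big\},
\end{equation}
where $C$ ranges over convex bodies.

\begin{theorem}\label{th:leak}
For a regular model, the following hold.
\begin{itemize}
\item[(i)] For each $\eta>0$ there are sub-models $\cA(Z^n)$ such that, for all large $n$ and all $\theta\in B$,
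\[
\Prob_\theta\Big\{p_\theta\in\cA,\ \cL(\cA)\le\frac{V_\delta(\theta)+\eta}{\sqrt n}\Big\}\ge1-\delta .
\]
\item[(ii)] If $c<\max_BV_\delta$ and $n$ is large, then no choice of $\cA(Z^n)$ achieves $\Prob_\theta\{p_\theta\in\cA,\ \cL(\cA)\le c/\sqrt n\}\ge1-\delta$ for all $\theta\in B$.
\end{itemize}
\end{theorem}
\begin{proof}
The parameter set $\hat\theta+I^{-1/2}C/\sqrt n$ has coverage close to $\gamma(C)$ and leakage close to $w_\theta(C)/\sqrt n$. Conversely, a sub-model with smaller leakage carries too little posterior mass. The full proof is in Appendix~\ref{ap:leak}.
\end{proof}

The optimal $C$ is described by two measures on the unit sphere. The first records the directions of the score:
\[
\nu_\theta(E)\coloneqq\E_\theta\big[\|S\|\,\mathbf 1\{S/\|S\|\in E\}\big].
\]
The second is the Gaussian surface measure $\omega_C(E)$, the integral of the density of $\gamma$ over the part of $\partial C$ whose outer normal lies in $E$. Recovering $C$ from $\omega_C$ is the Gaussian Minkowski problem~\cite{hxz}. We also need
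\begin{equation}
U(\theta)\coloneqq\max\E\ip GS=d-\tfrac12W_2^2(S,G),
\end{equation}
where the maximum is over all couplings of $G$ and $S$, and $W_2$ is the Wasserstein distance between their laws. Unlike in $T_\infty$, here $G$ may depend on $X$.

\begin{proposition}\label{pr:shape}
Let $\delta<1/2$. A convex body $C$ attains $V_\delta(\theta)$ if and only if $\gamma(C)=1-\delta$ and $\omega_C$ is proportional to $\nu_\theta$. Moreover,
\begin{equation}\label{eq:UV}
-\sqrt{d/2}\le V_\delta(\theta)-U(\theta)\le\sqrt d\;\Phi^{-1}(1-\delta).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:shape}.
\end{proof}

Likelihood level sets, proposed as sub-models in Ref.~\cite{fogel18}, correspond asymptotically to a centred ball $C$. They are therefore optimal exactly when $\nu_\theta$ is uniform. The Euclidean balls of Ref.~\cite{rosas} contain the limiting ellipsoids, and so leak at least as much. Two examples, with $\delta$ fixed, show the size of these effects.
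\begin{itemize}
\item[1.] \textit{Unrestricted label probabilities.} Without features and at the uniform distribution, $S$ is uniform on the vertices of a regular simplex. The optimal $C$ is then also a regular simplex, and $V_\delta$ is a quantile of $\sqrt K\max_y(g_y-\bar g)$, for independent standard Gaussians $g_y$ with average $\bar g$. Thus $V_\delta\sim\sqrt{2K\ln K}$ as $K\to\infty$. A ball gives a constant $\sim K$, and needs about $K/(2\ln K)$ times more data.
\item[2.] \textit{Logistic regression.} If $\theta=0$ and $X$ is uniform on a sphere, then $S$ is uniform on the sphere of radius $\sqrt d$. The ball is optimal and $V_\delta\sim d$, whereas $T_\infty=\sqrt{2d/\pi}$. As $\epsilon\to0$, achieving redundancy $\epsilon$ near this parameter takes order $d/\epsilon^2$ samples, but certifying it through leakage takes order $d^2/\epsilon^2$.
\end{itemize}

\subsection{Non-identifiable and arbitrary models}

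Call a model \emph{analytic} if $\mathcal X$ is a compact subset of a Euclidean space and $\ln p_\theta(y|x)$ is real-analytic in $(\theta,x)$ on a neighbourhood of $\R^d\times\mathcal X$. Softmax networks of any depth with tanh, sigmoid or GELU activations are examples. The Fisher matrix may be singular everywhere, so we define $s_\theta$ and $T_\beta$ using its pseudo-inverse.

\begin{proposition}\label{pr:net}
Fix an analytic model and $\mu$. Every learner has $\limsup_n\sqrt n\,r_n(q,\theta)\ge T_\beta(\theta)$ for almost every $\theta\in\R^d$, and a single learner attains equality for almost every $\theta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:net}.
\end{proof}

Finally, we drop all smoothness and ask for guarantees that are uniform over $\mu$ and $f\in\cP$.\footnote{For measurability, we assume that each member of $\cP$ is the pointwise limit of a sequence from a fixed countable subset of $\cP$.} Let $R_n^*$ be the minimax expected redundancy in this setting, and $H_n^*$ the minimax expectation of $\sum_y(\sqrt{f(y|X)}-\sqrt{q(y|X,Z^n)})^2$. Call $\cP$ \emph{certifiable} if for all $\epsilon,\delta>0$ there are $n$ and $\cA(Z^n)$ such that
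\[
\Prob\{f\in\cA,\ \cL(\cA)\le\epsilon\}\ge1-\delta\quad\text{for all }\mu\text{ and }f\in\cP .
\]
Let $\tau(p,p'|x)$ be the total variation distance at $x$. We say that $\cP$ \emph{contains $\epsilon$-stars} if for every $m$ there are $x_1,\dots,x_m$ and $p_0,\dots,p_m\in\cP$ with
\begin{equation}\label{eq:star}
\tau(p_i,p_0|x_i)\ge\epsilon,\qquad\tau(p_i,p_0|x_j)\le1/m
\end{equation}
for all $i\ge1$ and $j\ne i$.

\begin{theorem}\label{th:free}
Every model satisfies $H_n^*\le R_n^*\le2\sqrt{KH_n^*}$. A model is certifiable if and only if it contains no $\epsilon$-stars for any $\epsilon>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:free}.
\end{proof}

Vanishing redundancy is thus possible whenever the label probabilities can be learned, but certification is more demanding. Consider planar logistic regression with an intercept and unrestricted weights. It has finite pseudo-dimension, so $H_n^*\to0$. It also contains $1/2$-stars, since each of $m$ points on a circle can be separated from the others by a line. Hence no model that contains it is certifiable, and the leakage guarantees of Ref.~\cite{rosas} cannot in general be made distribution-free.

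\section{Conclusion}\label{sec:conc}

We have found the first-order limits of the meta-universal approach to classification. Optimal transport gives both the least redundancy and a rule that attains it, while a Gaussian Minkowski problem gives the best confidence sub-model. For arbitrary models, stars are the only obstacle to uniform leakage certificates.

Our converses concern redundancy and leakage; the misclassification rate, which these quantities bound, may decay faster. The exact constants are asymptotic, for a fixed and well-specified model. We have not determined them at the exceptional weights left out of Proposition~\ref{pr:net}, nor when $d$ grows with $n$.

\appendices

\section{Proof of Theorem~\ref{th:red}}\label{ap:red}

We use two classical facts about regular models.

\textit{(F1)}~\cite[Ch.~III]{ih}. Uniformly in $\theta\in B$, the vector $G_n=\sqrt n\,I(\theta)^{1/2}(\theta-\hat\theta)$ converges in law to $G$, and each of its moments stays bounded. In particular, it converges uniformly in the Wasserstein distance $W_1$.

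\textit{(F2)} (Bernstein--von Mises~\cite[Thm.~10.1]{vdv}). Take the uniform prior on $B$, and let the data come from an interior point $\theta_0$ of $B$. The total variation distance $\tau_n$ between the posterior law of
\begin{equation}\label{eq:local}
u=\sqrt n\,I(\theta_0)^{1/2}(\theta-\theta_0)
\end{equation}
and $N(\xi_n,\mathrm{Id})$ tends to zero in probability. Here $\xi_n=n^{-1/2}\sum_is_{\theta_0}(Z_i)$, so $\E\|\xi_n\|^2=d$.

In the coordinates \eqref{eq:local}, Taylor's theorem gives, uniformly in $\theta_0,x,y$,
\begin{equation}\label{eq:taylor}
\ln\frac{p_\theta(y|x)}{p_{\theta_0}(y|x)}=\frac{\ip{u}{s_{\theta_0}(x,y)}}{\sqrt n}+O\Big(\frac{\|u\|^2}{n}\Big).
\end{equation}

\subsection{The loss function}

For a positive probability vector $p$ and $v\in\R^K$, put
\begin{align}
\Psi_\beta^p(v)&=\frac1\beta\ln\sum_yp_ye^{\beta v_y}-\sum_yp_yv_y\nonumber\\
&=\max_\kappa\Big\{\sum_y(\kappa_y-p_y)v_y-\frac1\beta D(\kappa\|p)\Big\}.\label{eq:gibbs}
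\end{align}
Here $\kappa$ ranges over probability vectors and $D$ is the Kullback--Leibler divergence. The second line is the Gibbs variational formula, and it also defines $\Psi_\infty^p$.

Let $e^{-c_0}$ be a lower bound on all probabilities in the model, so that $0\le D(\kappa\|p)\le c_0$, and write $\osc v=\max v-\min v$. By \eqref{eq:gibbs}, $\Psi_\beta^p$ is non-negative and convex, and
\begin{align}
|\Psi_\beta^p(v)-\Psi_\beta^p(v')|&\le\osc(v-v'),\label{eq:lip}\\
\Psi_\beta^p(v)&\ge e^{-c_0}\osc v-c_0/\beta,\label{eq:coer}\\
|\Psi_\beta^p(v)-\Psi_{\beta'}^{p'}(v)|&\le c_0\big|\tfrac1\beta-\tfrac1{\beta'}\big|+\eta\big(\tfrac1\beta+\osc v\big),\label{eq:pert}
\end{align}
where $\eta=\max_y|\ln(p_y/p'_y)|$.

Suppose that $\ln(p/q)$ equals $v/\sqrt n$ up to an additive constant. Normalisation forces this constant to be $\ln\sum_yp_ye^{-v_y/\sqrt n}$, so
\[
D_{\alpha_n}(p\|q)=\Psi^p_{\alpha_n-1}(v/\sqrt n)+\Psi^p_1(-v/\sqrt n).
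\]
With $\beta_n=(\alpha_n-1)/\sqrt n$, which tends to $\beta$, Hoeffding's lemma gives
\begin{equation}\label{eq:loss}
0\le\sqrt n\,D_{\alpha_n}(p\|q)-\Psi^p_{\beta_n}(v)\le\frac{(\osc v)^2}{8\sqrt n}.
\end{equation}

\subsection{Duality}

Fix $\theta$ and $x$. Write $p=p_\theta(\cdot|x)$, let $\ip Gs$ be the vector with entries $\ip{G}{s_\theta(x,y)}$, and define
\[
F_{\theta,x}(a)\coloneqq\E\,\Psi_\beta^p(\ip Gs-a),\qquad a\in\R^K .
\]

\begin{lemma}\label{le:dual}
One has $t_\beta(\theta,x)=\min_aF_{\theta,x}(a)$. A minimiser lies in a cube $Q$ that does not depend on $\theta$ or $x$.
\end{lemma}
\begin{proof}
Adding a constant to $a$ does not change $F$, so set its first entry to zero. Jensen's inequality and \eqref{eq:coer} give $F(a)\ge e^{-c_0}\osc a-c_0/\beta$, while $F(0)$ is uniformly bounded. This proves the second claim.

Let $\beta<\infty$. A coupling is a kernel $\kappa(\cdot|G)$ with $\E\kappa=p$. Inserting it in \eqref{eq:gibbs} and using $\sum_yp_ys_\theta(x,y)=0$ gives
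\[
F(a)\ge\E\ip{G}{s_\theta(x,Y)}-\mathsf I(G;Y)/\beta .
\]
The kernel $\kappa_a$ that attains the maximum in \eqref{eq:gibbs} satisfies $\nabla F(a)=p-\E\kappa_a$. At a minimiser it is therefore a coupling, and equality holds. Both sides of the claimed identity are within $c_0/\beta$ of their values at $\beta=\infty$, so that case follows by taking limits.
\end{proof}

By \eqref{eq:lip} and \eqref{eq:pert}, $F_{\theta,x}(a)$ is continuous in $\theta$, uniformly in $x$ and $a\in Q$. Hence $T_\beta$ is continuous.

\subsection{Achievability}

Use the first $m=\lceil\sqrt n\rceil$ pairs as a pilot sample. Let $\tilde\theta$ be their MLE, and let $\tilde I$ be their empirical second moment matrix of $\nabla\ln p_{\tilde\theta}$, plus $\mathrm{Id}/m$. Put $\tilde s=\tilde I^{-1/2}\nabla\ln p_{\tilde\theta}$. By (F1) and Chebyshev's inequality, $\tilde\theta\to\theta$, $\tilde I\to I(\theta)$ and $\sup_{x,y}\|\tilde s-s_\theta\|\to0$ in probability, uniformly on $B$.

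Define $\tilde F_x$ from $p_{\tilde\theta}$ and $\tilde s$ in the same way as $F_{\theta,x}$. Let $a(x)$ be its first minimiser on a finite grid of mesh $1/n$ in $Q$. By \eqref{eq:lip} and \eqref{eq:pert}, $\sup_x\sup_Q|\tilde F_x-F_{\theta,x}|\to0$ in probability. As $F_{\theta,x}$ is uniformly bounded and Lipschitz on $Q$, Lemma~\ref{le:dual} yields
\begin{equation}\label{eq:pilot}
\E\,F_{\theta,x}(a(x))\to t_\beta(\theta,x)
\end{equation}
uniformly in $\theta\in B$ and $x$.

Now compute $\hat\theta$ from the remaining $n-m$ pairs, and predict with \eqref{eq:tilt}. By \eqref{eq:taylor}, inequality \eqref{eq:loss} applies with
\[
v=\ip{G_n}{s}-a(x)+O(\|G_n\|^2/\sqrt n).
\]
The moment bounds in (F1), with \eqref{eq:lip} and \eqref{eq:pert}, give
\[
\sqrt n\,\E D_{\alpha_n}=\E\,\Psi^p_\beta\big(\ip{G_n}{s}-a(x)\big)+o(1).
\]
The vector $G_n$ is independent of $a(x)$, and the integrand is uniformly Lipschitz in $G_n$. Replacing $G_n$ by $G$ thus costs $o(1)$, uniformly in $\theta$ and $x$. Part (i) follows from \eqref{eq:pilot}.

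\subsection{Converse}

For $N>0$, let
\[
t^N(\theta,x)=\inf_a\E\min\{N,\Psi^p_\beta(\ip Gs-a)\}.
\]
We first check that $t^N\uparrow t_\beta$ as $N\to\infty$. Take $a^N$ within $1/N$ of the infimum, with first entry zero. If $\osc a^N\to\infty$, then \eqref{eq:coer} and Fatou's lemma give $t^N\to\infty$, contradicting $t^N\le t_\beta$. So a subsequence converges to some $a$, and Fatou's lemma gives $\lim t^N\ge F(a)\ge t_\beta$.

Give $\theta$ the uniform prior on $B$. Fix $x$, an interior point $\theta_0$, and $M,N>0$, and let $p$ and $s$ refer to $\theta_0$. A prediction $q$ with a zero entry has infinite loss, and any other can be written as $q\propto p\,e^{a/\sqrt n}$. By \eqref{eq:taylor}, \eqref{eq:lip}, \eqref{eq:pert} and \eqref{eq:loss},
\[
\sqrt n\,D_{\alpha_n}(p_\theta\|q)\ge(1-o(1))\,\Psi^p_\beta(\ip us-a)-o(1),
\]
uniformly over $\|u\|\le M$ and \emph{all} $a\in\R^K$. Here \eqref{eq:coer} was used to absorb the term $\eta\osc v$ of \eqref{eq:pert}.

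A translation of $u$ can be absorbed into $a$. Hence, by (F2), for every $q$ the posterior mean of $\min\{N,\sqrt nD_{\alpha_n}\}$ is at least
\[
t^N(\theta_0,x)-N\tau_n-N\gamma\{g:\|g+\xi_n\|>M\}-o(1).
\]
Under $\theta_0$, the last Gaussian measure has expectation at most $2d/M^2$. Take expectations, and let $n\to\infty$ and then $M\to\infty$. Now integrate over $x$ and $\theta_0$ using Fatou's lemma. Since the Bayes risk is the average posterior risk, we obtain
\begin{equation}\label{eq:avg}
\liminf_n\int_B\rho_n^N(\theta)\,d\theta\ge\int_B\E\,t^N(\theta,X)\,d\theta,
\end{equation}
where $\rho_n^N(\theta)=\E_\theta\min\{N,\sqrt nD_{\alpha_n}\}\le\sqrt n\,r_n(q,\theta)$.

This holds for every ball. Letting $N\to\infty$ and using small balls near a maximiser of $T_\beta$ proves the minimax bound. Also $\rho_n^N\le N$, so the reverse Fatou lemma shows that $\int_B\limsup_n\rho_n^N$ is at least the right side of \eqref{eq:avg}. Lebesgue's differentiation theorem gives $\limsup_n\rho_n^N(\theta)\ge\E\,t^N(\theta,X)$ almost everywhere. Letting $N\to\infty$ along the integers completes (ii).\hfill$\square$

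\section{Proof of Corollary~\ref{co:bin}}\label{ap:bin}

\begin{proof}
The Cauchy--Schwarz inequality gives $T_\infty\le d$. In any coupling at $x$, the law of $G$ given $Y=y$ has density at most $1/p_y$ with respect to $\gamma$. Its mean $m_y$ therefore satisfies
\[
e^{\|m_y\|^2}\le\E\big[e^{\ip{m_y}G}\,\big|\,Y=y\big]\le e^{\|m_y\|^2/2}/p_y .
\]
Hence $t_\infty\le\sum_yp_y\|s_\theta(x,y)\|\sqrt{2\ln(1/p_y)}$. Averaging over $X$ and applying Cauchy--Schwarz gives the entropy bound.

For binary labels, take $a=(0,a_1)$. Then
\[
F(a)=\E(\sigma g-a_1)_++p\,a_1,
\]
with $g$ a standard Gaussian. The minimum is attained at $a_1=\sigma\Phi^{-1}(1-p)$ and equals $\sigma\varphi(\Phi^{-1}(p))$. The achievability argument with $a=0$ gives the plug-in constant $F(0)=\sigma/\sqrt{2\pi}$.
\end{proof}

\section{Proof of Theorem~\ref{th:leak}}\label{ap:leak}

\begin{proof}
\textit{Properties of $V_\delta$.} The functional $w_\theta$ is unchanged by taking closed convex hulls, and by translations because $\E S=0$. Let $M_0$ bound $\|s_\theta\|$. For $u,u'\in C$,
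\begin{equation}\label{eq:diam}
w_\theta(C)\ge\tfrac12\E|\ip{u-u'}S|\ge\frac{\|u-u'\|}{2M_0},
\end{equation}
since $S$ has identity covariance. Every set with $\gamma(C)\ge1-\delta$ meets a fixed ball, and $V_\delta$ is bounded because a ball is feasible. So \eqref{eq:V} can be restricted to bodies inside a ball $B_0$ that does not depend on $\theta$. The minimum exists by Blaschke's selection theorem and upper semicontinuity of $\gamma$. It is continuous in $\theta$, because $w_\theta(C)$ is so uniformly over $C\subset B_0$.

Let $C^r$ be the closed $r$-neighbourhood of $C$. The Gaussian isoperimetric inequality~\cite{borell} states that
\begin{equation}\label{eq:iso}
\Phi^{-1}(\gamma(C^r))\ge\Phi^{-1}(\gamma(C))+r .
\end{equation}
As $w_\theta(C^r)\le w_\theta(C)+r\sqrt d$, for $\delta'>\delta$ we get
\begin{equation}\label{eq:Vlip}
V_\delta\le V_{\delta'}+\sqrt d\,\big[\Phi^{-1}(1-\delta)-\Phi^{-1}(1-\delta')\big].
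\end{equation}

Finally, suppose that $\cA$ corresponds under \eqref{eq:local} to a non-empty set $D\subset\{\|u\|\le M\}$. By \eqref{eq:taylor} and Hoeffding's lemma,
\begin{equation}\label{eq:Lexp}
\sqrt n\,\cL(\cA)=w_{\theta_0}(D)+O(M^2/\sqrt n).
\end{equation}

\textit{Part (i).} Put $r=\eta/(4\sqrt d)$. Take a finite $r$-net, in Hausdorff distance, of the feasible bodies inside $B_0$, and let $\mathcal C$ consist of the $r$-neighbourhoods of its members. Then $\min_{\mathcal C}\gamma>1-\delta$, and $\min_{\mathcal C}w_\theta\le V_\delta(\theta)+\eta/2$ for every $\theta$.

Split the sample as in Appendix~\ref{ap:red}. Let $\tilde C\in\mathcal C$ minimise the pilot average of $h_C(\tilde s(Z_i))$. Since $\mathcal C$ is finite,
\[
w_\theta(\tilde C)\le V_\delta(\theta)+\eta/2+o_P(1)
\]
uniformly on $B$. Let $\cA$ have parameter set $(\hat\theta+\tilde I^{-1/2}\tilde C/\sqrt n)\cap\Theta$.

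This set contains $\theta$ exactly when $\tilde I^{1/2}I(\theta)^{-1/2}G_n\in\tilde C$. The vector $G_n$ is independent of the pilot sample, and convex bodies have $\gamma$-null boundaries. By (F1), the coverage is thus at least $\min_{\mathcal C}\gamma-o(1)$. In local coordinates at $\theta$, the set is contained in $I(\theta)^{1/2}\tilde I^{-1/2}\tilde C-G_n$. So \eqref{eq:Lexp} and translation invariance give $\sqrt n\,\cL(\cA)\le w_\theta(\tilde C)+o_P(1)$, which proves (i).

\textit{Part (ii).} Suppose that such sub-models exist for infinitely many $n$. By continuity and \eqref{eq:Vlip}, there are $c'>c$, $\delta'>\delta$ and a ball $B'\subset B$ on which $V_{\delta'}>c'$. Take the uniform prior on $B'$, and fix an interior point $\theta_0$ and $M>0$.

Let $D$ be the part of $\cA$ whose local coordinates satisfy $\|u\|\le M$. If $\cL(\cA)\le c/\sqrt n$ and $n$ is large, then \eqref{eq:Lexp} shows that $D$ is empty or $w_{\theta_0}(D)<c'$. In both cases, every translate of its closed convex hull has Gaussian measure below $1-\delta'$. By (F2), the posterior probability that $p_\theta\in\cA$ and $\cL(\cA)\le c/\sqrt n$ is therefore at most
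\[
1-\delta'+\tau_n+\gamma\{g:\|g+\xi_n\|>M\}.
\]
Take expectations under $\theta_0$, and let $n\to\infty$ and then $M\to\infty$. Averaging over $\theta_0$ with the reverse Fatou lemma, the prior probability of success has upper limit at most $1-\delta'$. This contradicts the assumed lower bound $1-\delta$.
\end{proof}

\section{Proof of Proposition~\ref{pr:shape}}\label{ap:shape}

\begin{proof}
Note that $w_\theta(C)=\int h_C\,d\nu_\theta$. Since $\delta<1/2$, each feasible body has the origin in its interior. For such a body and a continuous function $\psi$ on the sphere, put
\[
C_t=\{u:\ip ue\le h_C(e)+t\psi(e)\text{ for all unit }e\}.
\]
The variational formula of Huang, Xi and Zhao~\cite{hxz} states that $\gamma(C_t)$ has derivative $\int\psi\,d\omega_C$ at $t=0$.

Let $C$ be optimal. Then $\gamma(C)=1-\delta$, as otherwise $C$ could be shrunk. If $\int\psi\,d\omega_C>0$, then $C_t$ is feasible for small $t>0$, and
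\[
w_\theta(C)\le w_\theta(C_t)\le w_\theta(C)+t\int\psi\,d\nu_\theta .
\]
Thus $\int\psi\,d\omega_C>0$ implies $\int\psi\,d\nu_\theta\ge0$. Two non-zero linear functionals with this property are proportional.

Conversely, let $C$ satisfy the two conditions, and let $C'$ be feasible. For $\psi=h_{C'}-h_C$ and $t\in[0,1]$, one has $C_t=(1-t)C+tC'$. Log-concavity of $\gamma$ gives $\gamma(C_t)\ge\gamma(C)$. Hence $\int\psi\,d\omega_C\ge0$, and so $w_\theta(C')\ge w_\theta(C)$.

For the lower bound in \eqref{eq:UV}, let $C$ be optimal. By \eqref{eq:iso}, $\Prob\{\operatorname{dist}(G,C)>r\}\le1-\Phi(r)$, so $\E\operatorname{dist}(G,C)^2\le1/2$. In any coupling,
\[
\ip GS\le h_C(S)+\operatorname{dist}(G,C)\,\|S\|,
\]
and Cauchy--Schwarz gives $U\le V_\delta+\sqrt{d/2}$.

For the upper bound, Kantorovich duality~\cite[Ch.~2]{villani} provides a convex function $\phi$, with Legendre transform $\phi^*$, such that $U=\E\phi(G)+\E\phi^*(S)$. The median of a convex function of a Gaussian vector is at most its mean~\cite{kwapien}. So $C=\{\phi\le\E\phi(G)\}$ has $\gamma(C)\ge1/2$. Also $h_C\le\phi^*+\E\phi(G)$, whence $w_\theta(C)\le U$, and $C$ is bounded by \eqref{eq:diam}. Thus $V_{1/2}\le U$, and \eqref{eq:Vlip} finishes the proof.
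\end{proof}

\section{Proof of Proposition~\ref{pr:net}}\label{ap:net}

\begin{proof}
The matrix $I(\theta)$ is analytic, so it has its maximal rank $r$ on an open set $\Omega$ of full measure. The case $r=0$ is trivial. Otherwise, the smooth map $\theta\mapsto\ln p_\theta\in L^2(\mu;\R^K)$ has constant rank $r$ on $\Omega$. By the constant rank theorem, it is locally of the form $\Gamma_j\circ\pi_j$, where $\pi_j$ is a submersion to $\R^r$ and $\Gamma_j$ is an embedding. The latter is obtained by restricting the model to a smooth slice, so on a small ball it defines a regular $r$-parameter model.

Choose countably many such charts, with closed balls $B_j$ interior to their parameter sets, so that the sets $\pi_j^{-1}(\operatorname{int}B_j)$ cover $\Omega$. By Lemma~\ref{le:dual} and rotation invariance, $T_\beta$ depends only on $p_\theta$ and on the span of the score functions, which is the tangent space of the chart. Preimages of null sets under submersions are null. Hence Theorem~\ref{th:red}(ii), applied in each chart, gives the lower bound.

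For achievability, we first show that overlapping charts have the same tangent space almost everywhere. Let $\zeta$ be a density point of $E=\{\zeta\in B_i:\Gamma_i(\zeta)\in\Gamma_j(B_j)\}$. Every unit vector is a limit of directions of secants from $\zeta$ to points of $E$. Since $\Gamma_j$ is bi-Lipschitz on $B_j$, the corresponding difference quotients of $\Gamma_i$ converge to tangent vectors of chart $j$. Both tangent spaces have dimension $r$, so they coincide. Consequently, for almost every $\theta$, the first chart $j^*$ with $\ln p_\theta\in\Gamma_{j^*}(B_{j^*})$ has constant $T_\beta(\theta)$ at that point.

It remains to identify $j^*$. We use the Brier loss $\sum_y(p(y|X)-\mathbf 1\{Y=y\})^2$, whose mean is minimised by $f$. By Hoeffding's inequality and a parameter net in each chart, there is a sequence $J_n\to\infty$, independent of $f$, with the following property. For large $n$, with probability at least $1-1/n$, all empirical Brier losses over $B_1,\dots,B_{J_n}$ are within $n^{-1/4}$ of their means.

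Select the first $j\le J_n$ whose best empirical loss is within $2n^{-1/4}$ of the overall best. On the above event, $j^*$ qualifies once $J_n\ge j^*$. By compactness, each earlier chart has a positive excess loss, and so fails for large $n$.

Run the learner of Theorem~\ref{th:red}(i) for the selected chart, and mix its output with the uniform distribution using weight $1/n$. Mixing adds at most $2/n$ to the divergence and caps it at $\ln(Kn)$. The risk thus exceeds that of the learner for chart $j^*$ by at most $O(n^{-1}\ln n)$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:free}}\label{ap:free}

\begin{proof}
\textit{Redundancy.} Write $h^2=\sum_y(\sqrt{f_y}-\sqrt{q_y})^2$. The lower bound follows from $D_\infty\ge D_{1/2}\ge h^2$. For $\eta>0$, Cauchy--Schwarz gives
\[
f_y\le(\sqrt{q_y}+h)^2\le(q_y+\eta)(1+h^2/\eta).
\]
So $(q+\eta)/(1+K\eta)$ has redundancy at most $K\eta+h^2/\eta$. Taking expectations and optimising $\eta$ gives the upper bound.

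\textit{Stars prevent certification.} Suppose that $\cP$ contains $\epsilon$-stars, and that $\cA(Z^n)$ certifies leakage $\epsilon'$ with $\delta=1/8$. Take \eqref{eq:star} with $m=16n$, and let $\mu$ be uniform on its points. The laws of $Z^n$ under $p_0$ and $p_i$ are within $2n/m=1/8$ in total variation. Under $p_0$, the event
\[
\{p_0\in\cA,\ p_i\in\cA,\ \cL(\cA)\le\epsilon'\}
\]
therefore has probability at least $5/8$. On this event, $\cL(\cA|x_i)\ge\ln(1+\epsilon)$. Leakage is non-negative when $p_0\in\cA$, so averaging over $i$ gives $\epsilon'\ge\frac58\ln(1+\epsilon)$, whatever $n$ is.

\textit{Absence of stars suffices.} Fix $\epsilon\in(0,1)$, and let $k$ be a size for which no configuration \eqref{eq:star} exists. Given $p_0$ and $x_1,\dots,x_m$, call an index $i$ \emph{exposed} if some $p\in\cP$ has $\tau(p,p_0|x_i)>\epsilon$ and $\tau(p,p_0|x_j)<1/k$ for all $j\ne i$. Fewer than $k$ indices are exposed. For $m=\lceil k/\epsilon\rceil$ i.i.d.\ points, exchangeability gives
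\begin{equation}\label{eq:exposed}
\Prob\{m\text{ is exposed}\}\le\epsilon
\end{equation}
for every $p_0$ and $\mu$. We draw two consequences for the distance $\bar\tau(p,p')=\E\,\tau(p,p'|X)$.

First, small balls leak little. Put $r=1/(2mk)$ and $\mathcal N=\{p:\bar\tau(p,p_0)<r\}$. Let $E$ be the set of $x$ at which some $p\in\mathcal N$ has $\tau(p,p_0|x)>\epsilon$. Given $X_m\in E$, Markov's inequality shows that such a $p$ exposes $m$ with probability at least $1-mkr=1/2$. So $\mu(E)\le2\epsilon$ by \eqref{eq:exposed}. Since $\cL(\mathcal N|x)\le K\sup_{p\in\mathcal N}\tau(p,p_0|x)$, we get
\begin{equation}\label{eq:ball}
\cL(\mathcal N)\le3K\epsilon .
\end{equation}

Second, packings are small. Let $p_1,\dots,p_M$ have pairwise distances above $3\epsilon$. Call $p_l$ \emph{isolated} if no other member is at distance less than $1/k$ from it at all of $X_1,\dots,X_{m-1}$. Any two members differ by more than $\epsilon$ on a set of measure at least $2\epsilon$. Thus, if $p_l$ is not isolated, then $m$ is exposed for the centre $p_l$ with conditional probability at least $2\epsilon$. By \eqref{eq:exposed}, each $p_l$ is isolated with probability at least $1/2$, so some sample isolates at least $M/2$ members. Partition the simplex into $J$ cells of diameter below $1/k$. Isolated members have distinct sequences of cells, whence $M\le2J^{m-1}$.

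The packing bound holds for all $\epsilon$ and is independent of $\mu$. The Brier losses of $\cP$ are bounded and $4$-Lipschitz in $\tau$, so their $L^1$ covering numbers are bounded uniformly over distributions. Such a class obeys a distribution-free uniform law of large numbers~\cite{dgz}. Hence, for some $n$ that does not depend on $\mu$ or $f$, all empirical Brier losses are within $\eta=r^2/(2K)$ of their means with probability at least $1-\delta$.

Let $\cA$ consist of the members whose empirical loss is less than the infimum plus $3\eta$. On the above event $f\in\cA$, and every $p\in\cA$ satisfies
\[
\frac4K\,\bar\tau(p,f)^2\le\E\sum_y\big(p(y|X)-f(y|X)\big)^2\le5\eta .
\]
So $\bar\tau(p,f)<r$, and \eqref{eq:ball} with $p_0=f$ gives $\cL(\cA)\le3K\epsilon$. As $\epsilon$ was arbitrary, $\cP$ is certifiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{rosas} F.~E. Rosas, P.~A.~M. Mediano, and M.~Gastpar, ``Learning, compression, and leakage: Minimising classification error via meta-universal compression principles,'' arXiv preprint, Oct. 2020.

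\bibitem{shtarkov} Y.~M. Shtar'kov, ``Universal sequential coding of single messages,'' \emph{Probl. Peredachi Inf.}, vol.~23, no.~3, 1987.

\bibitem{grunwald} P.~D. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT Press, 2007.

\bibitem{issa} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{roos} T.~Roos and J.~Rissanen, ``On sequentially normalized maximum likelihood models,'' in \emph{Proc. WITMSE}, 2008.

\bibitem{fogel18} Y.~Fogel and M.~Feder, ``Universal supervised learning for individual data,'' arXiv:1812.09520, 2018.

\bibitem{mourtada} J.~Mourtada and S.~Ga\"iffas, ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{fogel25} Y.~Fogel and M.~Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.

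\bibitem{bilodeau} B.~Bilodeau, D.~J. Foster, and D.~M. Roy, ``Minimax rates for conditional density estimation via empirical entropy,'' arXiv:2109.10461, 2021.

\bibitem{compton} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142, 2026.

\bibitem{bondaschi} M.~Bondaschi and M.~Gastpar, ``The conditional regret-capacity theorem for batch universal prediction,'' arXiv:2508.10282, 2025.

\bibitem{komaki} F.~Komaki, ``On asymptotic properties of predictive distributions,'' \emph{Biometrika}, vol.~83, 1996.

\bibitem{vdv} A.~W. van~der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{ih} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{villani} C.~Villani, \emph{Topics in Optimal Transportation}. AMS, 2003.

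\bibitem{genevay} A.~Genevay, M.~Cuturi, G.~Peyr\'e, and F.~Bach, ``Stochastic optimization for large-scale optimal transport,'' in \emph{Proc. NIPS}, 2016.

\bibitem{bohrer} R.~Bohrer, ``An optimality property of Scheff\'e bounds,'' \emph{Ann. Statist.}, vol.~1, 1973.

\bibitem{naiman} D.~Q. Naiman, ``Average width optimality of simultaneous confidence bounds,'' \emph{Ann. Statist.}, vol.~12, 1984.

\bibitem{freyberger} J.~Freyberger and Y.~Rai, ``Uniform confidence bands: Characterization and optimality,'' \emph{J. Econometrics}, vol.~204, 2018.

\bibitem{hanneke} S.~Hanneke and L.~Yang, ``Minimax analysis of active learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

\bibitem{foster} D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu, ``Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective,'' in \emph{Proc. COLT}, 2021.

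\bibitem{eg} E.~Eisenberg and D.~Gale, ``Consensus of subjective probabilities: The pari-mutuel method,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.

\bibitem{hxz} Y.~Huang, D.~Xi, and Y.~Zhao, ``The Minkowski problem in Gaussian probability space,'' \emph{Adv. Math.}, vol.~385, 2021.

\bibitem{borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Invent. Math.}, vol.~30, 1975.

\bibitem{kwapien} S.~Kwapie\'n, ``A remark on the median and the expectation of convex functions of Gaussian vectors,'' in \emph{Probability in Banach Spaces, 9}. Birkh\"auser, 1994.

\bibitem{dgz} R.~M. Dudley, E.~Gin\'e, and J.~Zinn, ``Uniform and universal Glivenko--Cantelli classes,'' \emph{J. Theoret. Probab.}, vol.~4, 1991.

\end{thebibliography}

\end{document}
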